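# Robust a posteriori error estimators for a convection-dominated optimal control problem without reaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a box-constrained optimal control problem for a convection–diffusion equation with a Lipschitz solenoidal velocity field, in two and three dimensions. The reaction may vanish and the flow may recirculate, so the state equation need not be stable uniformly in the diffusion $\nu$. We assume that some strictly admissible control keeps the state at a bounded distance from the target. We prove that this forces an observability inequality from the inactive set, which replaces the missing reaction. Consequently a computable estimator is equivalent, up to oscillation, to an error that includes the $L^2$ errors of state, adjoint state and control. The constants depend on the regularization parameter, but they involve diffusion and reaction only through maximum norms of the exact solution and of the computed adjoint state. We bound the exact solution uniformly when the control is strong and cheap relative to the strain of the flow, and by powers of $|\log\nu|$ for every smooth planar flow with nondegenerate stagnation points. Without these restrictions on the flow, we obtain a fully computable bound for the state and control errors, valid whenever a computable maximum norm test is passed.

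## 1. Introduction

This work concerns error estimation for a control problem whose state equation is convection dominated and need not contain a reaction term. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope, and let $\vartheta>0$. The problem is to minimize

$$J(y,u)=\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\vartheta2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to

$$Ly:=-\nu\Delta y+\mathbf b\cdot\nabla y+\kappa y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.2}$$

and

$$u\in U_{ad}:=\{v\in L^2(\Omega):u_a\le v\le u_b\}, \tag{1.3}$$

where $u_a<u_b$ are real numbers. We allow $\kappa=0$ and closed streamlines, as in the transport of heat by an enclosed flow.

Stabilized discretizations of (1.1)–(1.3) are studied in, for instance, [2, 10]. For (1.2) alone, Verfürth [22] obtained robust a posteriori estimates by adding the dual norm of the convective derivative to the energy norm; see also [21], and [5] for guaranteed bounds. General frameworks for control problems are developed in [7, 13]. The closest work is that of Allendes, Otárola and Rankin [1], who derive two estimators for (1.1)–(1.3). One is fully computable, and the other is robust in $\nu$ and $\mathbf b$. Both need $\kappa>0$, and both bounds for the squared error contain $\kappa^{-7}$.

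These analyses of control problems all rely on the stability of the state equation. If $\kappa=0$ and the flow recirculates, that stability is lost: first integrals of $\mathbf b$ make the norm of $L^{-1}$ on $L^2(\Omega)$ of order $1/\nu$ (see [3] and Section 7).

Without control constraints, the coupling between state and adjoint state is known to act like a reaction; see [18] and [6, Remark 2.5]. With constraints, the control responds to the adjoint state only on the inactive set, which is unknown and may occupy a small part of $\Omega$. One therefore needs the adjoint equation to be observable from that set. Conditions of this kind appear as hypotheses in stabilization [17] and in turnpike theory [9, 16].

Our main finding is that here such a condition *follows from optimality*. It is enough that some control, at distance $\delta>0$ from both bounds, keeps the state at a bounded distance from $y_\Omega$. Heuristically, while a particle stays in one active set, the optimal state moves away from that reference state at rate at least $\delta$. A bounded optimal state thus forces the particle to leave, and it has to cross the inactive set to do so.

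Under this assumption, and for Lipschitz solenoidal $\mathbf b$, we prove the following.

- An observability inequality with explicit constants holds for all $\nu>0$ and $\kappa\ge0$ (Theorem 4.2).
- A computable estimator is reliable and efficient for arbitrary conforming piecewise linear approximations. Diffusion and reaction enter the constants only through maximum norms of the exact solution and of the computed adjoint state (Theorems 5.1 and 5.3).
- If a computable maximum norm test is passed, the state and control errors obey a fully computable bound that needs no information on the exact solution (Theorem 5.2).
- The exact solution is bounded uniformly in $\nu$ and $\kappa$ if the strain of the flow is small relative to the strength of the control. For smooth planar flows with nondegenerate stagnation points no smallness is needed, at the price of logarithms if there are saddles (Theorems 6.3 and 6.4).

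We know of no earlier estimates of this kind for constrained problems with recirculation and no reaction. We do not claim robustness in $\vartheta$, and our explicit constants are not optimized.

Section 2 fixes the setting, and Section 3 constructs the estimator. Section 4 proves the observability inequality, which Section 5 applies to the control problem. Section 6 establishes robustness. Section 7 gives examples and shows that the margin $\delta$ cannot be dropped.

## 2. Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$ and $L^\infty(\Omega)$. Integrals are over $\Omega$ unless indicated otherwise. We assume throughout:

- **(A1)** $\nu>0$ and $\kappa\ge0$ are constants, and $f,y_\Omega\in L^2(\Omega)$.
- **(A2)** $\mathbf b$ is Lipschitz on $\mathbb R^d$ and solenoidal in $\Omega$. The number $\lambda\ge0$ bounds its strain: $|(\mathbf b(x)-\mathbf b(x'))\cdot(x-x')|\le\lambda|x-x'|^2$ for all $x,x'$.
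- **(A3)** There are $\delta>0$, $M\ge0$ and a control $u_0$ with $u_a+\delta\le u_0\le u_b-\delta$ whose state $y_0$ satisfies $\|y_0-y_\Omega\|_\infty\le M$.

Every solenoidal field in $W^{1,\infty}(\Omega)^d$ has an extension as in (A2). If $y_\Omega$ is bounded and $u_a+\delta\le-f\le u_b-\delta$, then (A3) holds with $u_0=-f$ and $M=\|y_\Omega\|_\infty$, whatever $\nu$, $\kappa$ and $\mathbf b$ are. We set

$$\gamma=(u_b-u_a)/\delta\ge2,\qquad U=\max\{|u_a|,|u_b|\}\ge\delta.$$

We regard $L$ and $L^*=-\nu\Delta-\mathbf b\cdot\nabla+\kappa$ as maps from $H^1(\Omega)$ to $H^{-1}(\Omega)$. Inverses refer to zero boundary values. The following standard facts [8, 20] are used without further comment.

- $\int\mathbf b\cdot\nabla v=0$ for $v\in W^{1,1}_0(\Omega)$.
- $L$ and $L^*$ satisfy the weak maximum principle.
- Their inverses map $L^2(\Omega)$ into $H_0^1(\Omega)\cap L^\infty(\Omega)$ with norm at most $C(\Omega)/\nu$.
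- Bounded right-hand sides give solutions in $C(\bar\Omega)\cap W^{2,r}_{\rm loc}(\Omega)$ for all $r<\infty$.

Let $A=-\nu\Delta+1+\kappa$, and define

$$|||v|||^2=\nu\|\nabla v\|^2+(1+\kappa)\|v\|^2,\qquad \|v\|_{\mathsf R}^2=|||v|||^2+\|\mathbf b\cdot\nabla v\|_*^2,$$

where $\|\cdot\|_*$ is dual to $|||\cdot|||$ on $H_0^1(\Omega)$. This is the norm of [22] with $1+\kappa$ in place of $\kappa$, so $\|v\|_*\le\|v\|\le\|v\|_{\mathsf R}$ even when $\kappa=0$. Since $Av$ and $\mathbf b\cdot\nabla v$ are orthogonal in the dual inner product,

$$\|v\|_{\mathsf R}=\|(L+1)v\|_*=\|(L^*+1)v\|_*\qquad\forall v\in H_0^1(\Omega). \tag{2.1}$$

Let $\Pi$ be the projection onto $[u_a,u_b]$. The solution of (1.1)–(1.3) is characterized by $\bar y,\bar p\in H_0^1(\Omega)$ and

$$L\bar y=f+\bar u,\qquad L^*\bar p=\bar y-y_\Omega,\qquad\bar u=\Pi(-\bar p/\vartheta).$$

We measure its size by the finite number

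$$\bar T=\max\Big\{\frac{\|\bar y-y_0\|_\infty+M}{\delta},\ \Big(\frac{\|\bar p\|_\infty}{\delta}\Big)^{1/2}\Big\}. \tag{2.2}$$

We shall use the usual monotonicity argument (cf. [1, 6, 13]) in the following form. Given $y,p\in H_0^1(\Omega)$, put $u=\Pi(-p/\vartheta)$, $R_1=f+u-Ly$ and $R_2=y-y_\Omega-L^*p$. Then

$$L(\bar y-y)=\bar u-u+R_1,\qquad L^*(\bar p-p)=\bar y-y+R_2. \tag{2.3}$$

Test these equations with $\bar p-p$ and $\bar y-y$, and subtract. As $\Pi$ is nondecreasing,

$$S^2:=\|\bar y-y\|^2+\int|\bar u-u|\,|\bar p-p|=\langle R_1,\bar p-p\rangle-\langle R_2,\bar y-y\rangle. \tag{2.4}$$

In particular $\|\bar y-y\|\le S$ and $\|\bar u-u\|\le\vartheta^{-1/2}S$.

Finally, define the strictly inactive set

$$I(p)=\{x\in\Omega:\ u_a+\delta/2<-p(x)/\vartheta<u_b-\delta/2\}.$$

For any function $p'$,

$$|\Pi(-p/\vartheta)-\Pi(-p'/\vartheta)|\ge\min\{|p-p'|/\vartheta,\ \delta/2\}\quad\text{on }I(p). \tag{2.5}$$

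## 3. A posteriori error analysis for the state and adjoint equations

Let $\mathscr T$ be a conforming simplicial mesh, and let $\mathbb V(\mathscr T)\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. We fix an arbitrary triple

$$(y_h,p_h,u_h)\in\mathbb V(\mathscr T)\times\mathbb V(\mathscr T)\times U_{ad}.$$

It may come from any combination of the stabilized schemes in [1], solved exactly or not. Set $\tilde u=\Pi(-p_h/\vartheta)$ and

$$R_{st}=f+u_h-Ly_h,\qquad R_{ad}=y_h-y_\Omega-L^*p_h,\qquad\eta_{ct}=\|u_h-\tilde u\|,$$

$$\rho=\|R_{st}\|_*+\|R_{ad}\|_*+\eta_{ct}.$$

From now on $R_1=R_{st}+\tilde u-u_h$ and $R_2=R_{ad}$ are the residuals in (2.3) of the pair $(y_h,p_h)$. They satisfy $\|R_1\|_*+\|R_2\|_*\le\rho$.

### 3.1. The estimator

We use a result of Smears and Vohralík [19, Theorems 3.1 and 4.4]. Let $F\in L^2(\Omega)$, let $\xi=A^{-1}F$, and let $\xi_h\in\mathbb V(\mathscr T)$ be its Galerkin approximation. Flux equilibration on vertex patches gives a number $\eta(F)$, free of unknown constants, with

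$$|||\xi-\xi_h|||\le\eta(F)\le C_{\mathscr T}\big(|||\xi-\xi_h|||+\operatorname{osc}(F)\big),$$

$$\operatorname{osc}(F)^2=\sum_{K\in\mathscr T}\min\Big\{\frac{h_K^2}{\nu},\frac1{1+\kappa}\Big\}\|F-\Pi_KF\|_{L^2(K)}^2.$$

Here $h_K$ is the diameter of $K$, and $\Pi_K$ is the $L^2(K)$ projection onto affine functions. The symbol $C_{\mathscr T}$ denotes constants that depend only on $d$ and on shape regularity.

We apply this result to

$$F_{st}=f+u_h+y_h-\mathbf b\cdot\nabla y_h,\qquad F_{ad}=y_h-y_\Omega+p_h+\mathbf b\cdot\nabla p_h.$$

With the corresponding Galerkin approximations $\xi_h^{st}$ and $\xi_h^{ad}$, define

$$\eta_{st}^2=|||\xi_h^{st}-y_h|||^2+\eta(F_{st})^2,\qquad\eta_{ad}^2=|||\xi_h^{ad}-p_h|||^2+\eta(F_{ad})^2,$$

$$\Upsilon=\eta_{st}+\eta_{ad}+\eta_{ct},\qquad\operatorname{osc}=\operatorname{osc}(F_{st})+\operatorname{osc}(F_{ad}).$$

Since $R_{st}=F_{st}-Ay_h$, Galerkin orthogonality gives

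$$\|R_{st}\|_*^2=|||\xi_h^{st}-y_h|||^2+|||\xi^{st}-\xi_h^{st}|||^2.$$

The analogous identity holds for $R_{ad}$. Hence

$$\rho\le\Upsilon\le C_{\mathscr T}(\rho+\operatorname{osc}). \tag{3.1}$$

### 3.2. A maximum norm bound

The next lemma is Stampacchia's truncation argument [20] with explicit constants.

**Lemma 3.1 (maximum norm).** *Let $d<m<\infty$. Suppose that $v\in H_0^1(\Omega)$ satisfies $(L+1)v=r-\operatorname{div}\boldsymbol\sigma$, or the same equation with $L^*$. Then*

$$\|v\|_\infty\le\|r\|_\infty+\frac{m^2}{2(m-d)}\,\nu^{-\frac12-\frac d{2m}}\|\boldsymbol\sigma\|_{L^m(\Omega)}. \tag{3.2}$$

*Proof.* For $k\ge\|r\|_\infty$, let $v_k=(v-k)_+$, $a=|\{v>k\}|$ and $B=\|\boldsymbol\sigma\|_{L^m}a^{1/2-1/m}$. Testing with $v_k$ gives $\nu\|\nabla v_k\|^2+\|v_k\|^2\le B\|\nabla v_k\|$. Thus $\|\nabla v_k\|\le B/\nu$ and $\|v_k\|\le B/(2\sqrt\nu)$. Hölder's inequality and $\|v_k\|_{L^{d/(d-1)}}\le\frac12\|\nabla v_k\|_{L^1}$ yield

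$$\|v_k\|_{L^1}\le\frac{a^{1/2}B}{2\sqrt\nu}\min\{1,a^{1/d}\nu^{-1/2}\}.$$

We may assume $\boldsymbol\sigma\ne0$. Put $s=\frac12\nu^{-1/2-d/(2m)}\|\boldsymbol\sigma\|_{L^m}$ and $\Psi(k)=\|v_k\|_{L^1}/(s\nu^{d/2})$. Then $-s\Psi'=a\nu^{-d/2}$, so

$$-s\Psi'\ge\max\{\Psi^{m/(m-1)},\Psi^{1/(1+1/d-1/m)}\}.$$

The reciprocal of this maximum has integral $m^2/(m-d)$ over $\Psi\in(0,\infty)$. Hence $\Psi$ vanishes at $k=\|r\|_\infty+sm^2/(m-d)$. The same argument applies to $-v$. ∎

For any $\boldsymbol\tau_1,\boldsymbol\tau_2\in H(\operatorname{div},\Omega)$ we have

$$R_1=(f+\tilde u-\mathbf b\cdot\nabla y_h-\kappa y_h+\operatorname{div}\boldsymbol\tau_1)-\operatorname{div}(\boldsymbol\tau_1-\nu\nabla y_h),$$

$$R_2=(y_h-y_\Omega+\mathbf b\cdot\nabla p_h-\kappa p_h+\operatorname{div}\boldsymbol\tau_2)-\operatorname{div}(\boldsymbol\tau_2-\nu\nabla p_h).$$

For bounded data and piecewise polynomial fluxes, (3.2) therefore provides a computable number $\zeta$ such that

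$$\|(L+1)^{-1}R_1\|_\infty\le\zeta,\qquad\|(L^*+1)^{-1}R_2\|_\infty\le\zeta. \tag{3.3}$$

## 4. Observability from the inactive set

We first construct solutions without boundary layers. The proof uses the doubling of variables of Ishii and Lions [11].

**Lemma 4.1 (Lipschitz solutions).** *Let $\mu>\lambda$ and $F\in L^\infty(\Omega)$. There is $w\in W^{1,\infty}(\Omega)$ with $(L^*+\mu)w=F$ and*

$$\|w\|_\infty\le\frac{\|F\|_\infty}\mu,\qquad\nu\|\nabla w\|_\infty^2\le\frac{\|F\|_\infty^2}{\mu-\lambda}.$$

*Proof.* Mollifying $\mathbf b$ and the zero extension of $F$ increases neither $\lambda$ nor $\|F\|_\infty$. By weak-$*$ compactness it suffices to treat smooth $\mathbf b$ and $F\in C_c^\infty(\mathbb R^d)$.

We solve the Dirichlet problem on larger and larger balls. For small $\epsilon>0$, a multiple of $(1+|x|^2)^{-\epsilon}$ is a barrier. In the limit we obtain a classical solution $w$ on $\mathbb R^d$ that vanishes at infinity and satisfies $|w|\le\|F\|_\infty/\mu$. Let

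$$\omega(r)=\frac{2\|F\|_\infty}{\mu-\lambda}\Big(1-e^{-r\sqrt{(\mu-\lambda)/(4\nu)}}\Big).$$

Then $r\omega'\le\omega$ and $-4\nu\omega''+(\mu-\lambda)\omega=2\|F\|_\infty$.

Suppose that $w(x)-w(x')-\omega(|x-x'|)$ has a positive supremum. Since $\omega(\infty)\ge2\sup|w|$ and $w$ vanishes at infinity, the supremum is attained, at a pair with $r=|x-x'|>0$. There $\nabla w(x)=\nabla w(x')=\omega'(r)e$, where $e=(x-x')/r$. Second variations in the directions $(e,-e)$ and $(e',e')$, $e'\perp e$, give $\Delta w(x)-\Delta w(x')\le4\omega''(r)$. Therefore

$$F(x)-F(x')>-4\nu\omega''-\lambda r\omega'+\mu\omega\ge2\|F\|_\infty,$$

which is impossible. Hence $|\nabla w|\le\omega'(0)$, as claimed. ∎

For $T>0$ define

$$C_1=2^{13}\,T\Big(1+\frac{T^2}\vartheta\Big)^2,\qquad C_2=4\gamma+2^{10}(1+2\lambda T)\Big(1+\frac{T^2}\vartheta\Big)^2. \tag{4.1}$$

**Theorem 4.2 (observability).** *Let $T>0$, and let $z,p\in H_0^1(\Omega)$ satisfy, almost everywhere,*

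$$|z|\le\delta T,\quad|L^*p|\le\delta T,\quad|p|\le\delta T^2,\quad|Lz-\Pi(-p/\vartheta)+u_0|\le\delta/4. \tag{4.2}$$

*Then every $q\in H_0^1(\Omega)\cap L^\infty(\Omega)$ with $L^*q\in L^1(\Omega)$ satisfies*

$$\|q\|^2\le C_1\int|q|\,|L^*q|+C_2\int_{I(p)}q^2. \tag{4.3}$$

The exact solution satisfies (4.2) with $z=\bar y-y_0$, $p=\bar p$ and any positive $T\ge\bar T$.

*Proof.* Write $I=I(p)$, $g=L^*q$ and

$$N=\int|qg|,\qquad Q=\int_Iq^2,\qquad P=\nu\int_Iq^2|\nabla p|^2.$$

All test functions below belong to $H_0^1(\Omega)\cap L^\infty(\Omega)$. Testing $L^*q=g$ with $q$ gives

$$\nu\|\nabla q\|^2+\kappa\|q\|^2\le N. \tag{4.4}$$

The argument has three steps.

**Step 1.** We bound $P$. Let $\mu=2\lambda+1/T$ and $F=L^*p+\mu p$. Then $\|F\|_\infty\le2\mu\delta T^2$ and $\mu-\lambda\ge\mu/2$. The function $w$ of Lemma 4.1 thus satisfies

$$\|w\|_\infty\le2\delta T^2,\qquad\nu\|\nabla w\|_\infty^2\le8\mu\delta^2T^4.$$

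The remainder $v=p-w$ solves $(L^*+\mu)v=0$ and equals $-w$ on $\partial\Omega$. Hence $\|v\|_\infty\le2\delta T^2$.

Test the equation for $v$ with $q^2v$, test $L^*q=g$ with $qv^2$, and add. The convective terms sum to $-\frac12\int\mathbf b\cdot\nabla(q^2v^2)=0$. Dropping the nonnegative zero order terms leaves

$$\nu\int\big(q^2|\nabla v|^2+4qv\,\nabla q\cdot\nabla v+v^2|\nabla q|^2\big)\le\|v\|_\infty^2N.$$

We have $4|qv\,\nabla q\cdot\nabla v|\le\frac12q^2|\nabla v|^2+8v^2|\nabla q|^2$. With (4.4), this gives $\nu\int q^2|\nabla v|^2\le16\|v\|_\infty^2N$. Since $p=w+v$,

$$P\le\delta^2T^4(16\mu Q+128N). \tag{4.5}$$

**Step 2.** We derive an identity that contains neither $\mathbf b$ nor $\nabla z$. The values of $p$ that define $I$ form an interval of length at least $\vartheta\delta$. Let $\chi\in C^2(\mathbb R)$ equal $1$ to the left of this interval and $-1$ to its right. On the interval, let $\chi$ be the rescaling of $1-2(10t^3-15t^4+6t^5)$, $0\le t\le1$. Then

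$$|\chi|\le1,\qquad|\chi'|\le\frac4{\vartheta\delta},\qquad|\chi''|\le\frac{12}{\vartheta^2\delta^2}.$$

We write $\chi,\chi',\chi''$ for the compositions with $p$. The last two vanish outside $I$.

By (A3) and (4.2), $Lz\ge\delta/4$ where $-p/\vartheta\ge u_b-\delta/2$, and $Lz\le-\delta/4$ where $-p/\vartheta\le u_a+\delta/2$. Moreover $|Lz|\le(\gamma-\frac34)\delta$ everywhere. Consequently

$$\chi\,Lz\ge\delta/4-\gamma\delta\,\mathbf 1_I. \tag{4.6}$$

Now expand

$$\langle Lz,q^2\chi\rangle-\langle L^*p,q^2z\chi'\rangle-\langle L^*q,2qz\chi\rangle.$$

The convective terms sum to $\int\mathbf b\cdot\nabla(q^2z\chi)=0$. The diffusive terms with $\nabla z\cdot\nabla q$ and $\nabla z\cdot\nabla p$ cancel in pairs. What remains is

$$\begin{aligned}\int q^2\chi\,Lz={}&\int z\chi\,\big(2gq-2\nu|\nabla q|^2-\kappa q^2\big)+\int zq^2\chi'\,(L^*p-\kappa p)\\&-\nu\int z\,\big(4q\chi'\,\nabla p\cdot\nabla q+q^2\chi''|\nabla p|^2\big).\end{aligned} \tag{4.7}$$

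**Step 3.** The maximum principle gives $\kappa|p|\le\|L^*p\|_\infty\le\delta T$. From (4.4), (4.6) and (4.7) we obtain

$$\frac\delta4\|q\|^2\le\gamma\delta Q+\delta T\Big(4N+\frac{8T}\vartheta Q+\frac{16}{\vartheta\delta}\sqrt{NP}+\frac{12}{\vartheta^2\delta^2}P\Big).$$

The term with the square root is at most $16N+4P/(\vartheta\delta)^2$. Inserting (4.5) gives

$$\|q\|^2\le4\gamma Q+80TN+32\frac{T^2}\vartheta Q+64\frac{T^5}{\vartheta^2}(16\mu Q+128N).$$

Since $\mu T=1+2\lambda T$, this implies (4.3). ∎

The integrand in (2.4) grows only linearly in $\bar p-p$. We therefore also need a version of (4.3) with linear growth.

**Corollary 4.3 (quadratic and linear growth).** *Assume (4.2). Let $q\in H_0^1(\Omega)$ with $g=L^*q\in L^2(\Omega)$. Let $\epsilon>0$ and $\Phi(t)=\min\{t^2,\epsilon|t|\}$. Then*

$$\|q\|\le C_1\|g\|+C_2^{1/2}\|q\|_{L^2(I(p))}, \tag{4.8}$$

$$\int\Phi(q)\le12C_1^2\|g\|^2+4C_2\int_{I(p)}\Phi(q). \tag{4.9}$$

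*Proof.* The function $q$ is bounded, so (4.8) follows from (4.3).

For $k>0$ let $\tau(t)=kt(k^2+t^2)^{-1/2}$. Then

$$L^*\tau(q)=\tau'(q)g-\nu\tau''(q)|\nabla q|^2+\kappa\big(\tau(q)-q\tau'(q)\big).$$

We claim that each of the three terms, multiplied by $\tau(q)$, has $L^1$ norm at most $\int|g\tau(q)|$.

- For the first term, $0<\tau'\le1$.
- For the second, test $L^*q=g$ with $\int_0^q|\tau\tau''|\,dt$. Its modulus is at most $|\tau(q)|$, because $\int_0^\infty|\tau''|\,dt=1$.
- For the third, test with $\tau(q)$ and use $0\le\tau(\tau-t\tau')\le t\tau$.

Applying (4.3) to $\tau(q)$ and using Young's inequality, we get

$$\int\tau(q)^2\le9C_1^2\|g\|^2+2C_2\int_{I(p)}\tau(q)^2.$$

Average this over $k\in(\epsilon,\infty)$ with the probability measure $\epsilon k^{-2}dk$. The average of $\tau(t)^2$ is $\epsilon|t|\arctan(|t|/\epsilon)$, which lies between $\frac\pi4\Phi(t)$ and $\frac\pi2\Phi(t)$. This proves (4.9). ∎

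## 5. Optimal control problem

Let $e_y=\bar y-y_h$, $e_p=\bar p-p_h$ and $e_u=\bar u-u_h$. We consider two error measures,

$$E=\|e_y\|_{\mathsf R}+\|e_p\|_{\mathsf R}+\|e_u\|,$$

$$E_0=\|e_y\|_{\mathsf R}+\|L^*e_p\|_*+\|e_u\|+\|\bar u-\tilde u\|.$$

The second is weaker in the adjoint variable.

### 5.1. A posteriori error analysis: reliability

**Theorem 5.1 (global reliability).** *Assume (A1)–(A3). Let $C_1,C_2$ be given by (4.1) for some positive $T\ge\bar T$, and let $K_h=2(\vartheta U+\|p_h\|_\infty)/\delta$. Then*

$$E\le2\alpha^2\rho\le2\alpha^2\Upsilon,\qquad\alpha=3+2\vartheta^{-1/2}+C_1+C_2^{1/2}(1+K_h^{1/2}).$$

*Proof.* Let $S$ be as in (2.4) for the pair $(y_h,p_h)$. Then $S^2\le\rho E$.

**Step 1.** We reduce $E$ to $\|e_p\|$. By (2.1) and (2.3),

$$\|e_y\|_{\mathsf R}\le\|e_y\|+\|\bar u-\tilde u\|+\|R_1\|_*,\qquad\|e_p\|_{\mathsf R}\le\|e_p\|+\|e_y\|+\|R_2\|_*. \tag{5.1}$$

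Also $\|e_u\|\le\|\bar u-\tilde u\|+\eta_{ct}$. Therefore

$$E\le(2+2\vartheta^{-1/2})S+2\rho+\|e_p\|.$$

**Step 2.** We bound $e_p$ on $I=I(\bar p)$. There $|e_p|\le\vartheta U+\|p_h\|_\infty=K_h\delta/2$. Since $K_h\ge\vartheta$, (2.5) gives $|e_p|\le K_h|\bar u-\tilde u|$ on $I$. Hence $\|e_p\|_{L^2(I)}^2\le K_hS^2$.

**Step 3.** We pass from $I$ to $\Omega$. Let $r=(L^*+1)^{-1}R_2$, so that $\|r\|\le\rho$. The function $q=e_p-r$ satisfies $L^*q=e_y+r$. By (4.8),

$$\|e_p\|\le\rho+C_1(S+\rho)+C_2^{1/2}(K_h^{1/2}S+\rho).$$

**Step 4.** Steps 1 and 3 give

$$E\le\alpha(S+\rho)\le\tfrac12E+(\tfrac12\alpha^2+\alpha)\rho.$$

The claim follows from $\alpha\ge2$ and (3.1). ∎

### 5.2. A fully computable upper bound

We now replace $\bar T$ by a computed quantity.

**Theorem 5.2 (fully computable upper bound).** *Assume (A1)–(A3). Let $\zeta$ satisfy (3.3), and let $T>0$ satisfy*

$$\|y_h-y_\Omega\|_\infty+M+\zeta\le\delta T,\qquad\|p_h\|_\infty+\zeta\le\delta T^2.$$

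*With $C_1,C_2$ from (4.1), put*

$$C_3=24C_1^2+4\vartheta C_2,\qquad C_4=2+(1+\vartheta^{-1})\sqrt{2C_3}.$$

*If*

$$(1+\vartheta^{-1})\,\zeta\le\frac{\vartheta\delta}{8C_3}, \tag{5.2}$$

*then*

$$E_0\le\big[(2+3\vartheta^{-1/2})C_4+4+3\vartheta^{-1}\big]\,\Upsilon. \tag{5.3}$$

*Proof.* **Step 1.** We construct a pair that satisfies (4.2). Let $r_1=(L+1)^{-1}R_1$ and $r_2=(L^*+1)^{-1}R_2$, so that $\|r_1\|+\|r_2\|\le\rho$. Put

$$\hat y=y_h+r_1,\qquad\hat p=p_h+r_2,\qquad\hat u=\Pi(-\hat p/\vartheta).$$

Then $L\hat y=f+\tilde u-r_1$ and $L^*\hat p=y_h-y_\Omega-r_2$. The residuals of $(\hat y,\hat p)$ in (2.3) are therefore the functions

$$s_1=\hat u-\tilde u+r_1,\qquad s_2=r_1+r_2.$$

They satisfy $\|s_1\|\le(1+\vartheta^{-1})\rho$ and $\|s_2\|\le\rho$.

Let $\epsilon=\vartheta\delta/2$. By (5.2) and $C_3\ge32\vartheta$, we have $\|s_1\|_\infty\le\epsilon/(4C_3)\le\delta/4$. Hence $z=\hat y-y_0$ and $p=\hat p$ satisfy (4.2).

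**Step 2.** Let $S$ be as in (2.4) for $(\hat y,\hat p)$, and let $q=\bar p-\hat p$. Then $L^*q=\bar y-\hat y+s_2$. By (2.5), $\Phi(q)\le\vartheta|\bar u-\hat u||q|$ on $I(\hat p)$. Thus (4.9) gives

$$\int\Phi(q)\le C_3(S^2+\|s_2\|^2).$$

We also have the pointwise bound

$$|s_1q|\le\frac{\Phi(q)}{4C_3}+C_3s_1^2.$$

Where $|q|\le\epsilon$ this is Young's inequality. Elsewhere it follows from the bound on $\|s_1\|_\infty$. Inserting both estimates in (2.4) yields

$$S^2\le\tfrac14(S^2+\|s_2\|^2)+C_3\|s_1\|^2+\tfrac14S^2+\|s_2\|^2.$$

Hence $S\le C_4\rho$.

**Step 3.** We have $\|e_y\|\le S+\rho$ and $\|\bar u-\tilde u\|\le\vartheta^{-1/2}S+\vartheta^{-1}\rho$. By (2.3) and (5.1),

$$E_0\le2\|e_y\|+3\|\bar u-\tilde u\|+2\rho.$$

Together with $\rho\le\Upsilon$, this proves (5.3). ∎

The threshold in (5.2) and the constant in (5.3) depend only on $T$, $\vartheta$, $\delta$, $\gamma$ and $\lambda$. The test (5.2) requires the solution to be resolved pointwise. We do not prove that any particular adaptive algorithm eventually passes it.

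### 5.3. Error estimator: efficiency

**Theorem 5.3 (global efficiency).** *Under (A1) and (A2),*

$$\Upsilon\le C_{\mathscr T}(E_0+\operatorname{osc}),\qquad E_0\le(2+\vartheta^{-1})E.$$

*Proof.* We have $R_{st}=Le_y-e_u$, $R_{ad}=L^*e_p-e_y$ and $\eta_{ct}\le\|e_u\|+\|\bar u-\tilde u\|$. By (2.1), both $\|Lv\|_*$ and $\|L^*v\|_*$ are at most $2\|v\|_{\mathsf R}$. Hence $\rho\le3E_0$, and (3.1) gives the first bound. The second uses, in addition, $\|\bar u-\tilde u\|\le\vartheta^{-1}\|e_p\|$. ∎

## 6. Robust a posteriori error estimation

It remains to bound $\bar T$ in terms of the data. In this section we write

$$z=\bar y-y_0,\qquad p=\bar p,\qquad z_\Omega=y_\Omega-y_0,\qquad T=\bar T,$$

$$W=z^2+\delta|p|,\qquad T_0=\delta^{-1}(M^2+\vartheta U^2)^{1/2}.$$

Thus $Lz=\bar u-u_0$ and $L^*p=z-z_\Omega$, with $|z_\Omega|\le M$. When bounding $T$, we may assume $T\ge2T_0$.

### 6.1. Two local estimates

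The first estimate bounds averages of $W$ against slowly varying weights.

**Lemma 6.1 (weighted averages).** *Let $\phi\in C^2(\bar\Omega)$ be positive, with*

$$|\mathbf b\cdot\nabla\phi|+\nu|\Delta\phi|\le\frac\phi{20T},\qquad\nu|\nabla\phi|^2\le\frac{\phi^2}{20T}.$$

*Then $\int\phi W\le2\delta^2T_0^2\int\phi$.*

*Proof.* Test the equations for $z$ and $p$ with $\phi p$ and $\phi z$, subtract, and integrate by parts:

$$\int\phi\big(z(z-z_\Omega)-(\bar u-u_0)p\big)=\int zp\,(\nu\Delta\phi+\mathbf b\cdot\nabla\phi)+2\nu\int z\,\nabla\phi\cdot\nabla p. \tag{6.1}$$

The pointwise inequality $(p+\vartheta\bar u)(v-\bar u)\ge0$ holds for all $v\in[u_a,u_b]$. The choice $v=u_0-\delta\operatorname{sign}p$ gives $-(\bar u-u_0)p\ge\delta|p|-\vartheta U^2/4$. Hence the left side of (6.1) is at least

$$\int\phi\big(\tfrac12z^2+\delta|p|-\tfrac12\delta^2T_0^2\big).$$

The right side is at most

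$$\frac\delta{20}\int\phi|p|+\frac18\int\phi z^2+\frac{2\nu}{5T}\int\phi|\nabla p|^2.$$

Testing the equation for $p$ with $\phi p$ gives

$$\nu\int\phi|\nabla p|^2\le\delta T\int\phi|p|+\frac1{40T}\int\phi p^2\le\frac{41}{40}\delta T\int\phi|p|.$$

Altogether, $\int\phi(\frac38z^2+\frac12\delta|p|)\le\frac12\delta^2T_0^2\int\phi$. ∎

The second estimate shows that large values persist along a streamline. By (2.2) and $T\ge2T_0$, either $\|p\|_\infty=\delta T^2$ or $\|z\|_\infty\ge\delta T/2$. In the first case let $v=p$ and $\boldsymbol\beta=\mathbf b$. Otherwise let $v=z$ and $\boldsymbol\beta=-\mathbf b$. In both cases,

$$-\nu\Delta v-\boldsymbol\beta\cdot\nabla v+\kappa v=F,\qquad\|F\|_\infty\le\frac{2\gamma}T\|v\|_\infty. \tag{6.2}$$

**Lemma 6.2 (persistence).** *Let $x_0\in\Omega$ satisfy $|v(x_0)|\ge\frac34\|v\|_\infty$. Let $x(t)$ solve $x'=\boldsymbol\beta(x)$ with $x(0)=x_0$, and let $B_t$ be the ball of radius $14\sqrt{\nu t}$ about $x(t)$. If $0<t\le T/(8\gamma)$ and $\lambda t\le1$, then*

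$$\int_{B_t\cap\Omega}W\ge c\,(\nu t)^{d/2}\delta^2T^2$$

*with an absolute constant $c>0$.*

*Proof.* Let $X_t$ be the diffusion on $\mathbb R^d$ with generator $\nu\Delta+\boldsymbol\beta\cdot\nabla$, started at $x_0$. By Itô's formula and (A2),

$$\mathbb E|X_t-x(t)|^2\le2d\nu t\,e^{2\lambda t}.$$

Hence $X_t\notin B_t$ with probability at most $1/4$.

The process killed at $\partial\Omega$ has a density bounded by $C(\nu t)^{-d/2}$. This is Nash's estimate [15]. Its proof is unaffected by a solenoidal drift, which contributes nothing to the energy identity. The Feynman–Kac formula, valid for solutions in $C(\bar\Omega)\cap W^{2,r}_{\rm loc}(\Omega)$ with large $r$ [14], now gives

$$|v(x_0)|\le t\|F\|_\infty+\tfrac14\|v\|_\infty+C(\nu t)^{-d/2}\int_{B_t\cap\Omega}|v|.$$

By (6.2), $t\|F\|_\infty\le\frac14\|v\|_\infty$. The last term is therefore at least $\frac14\|v\|_\infty$. If $v=p$, this is the claim. If $v=z$, the claim follows by the Cauchy–Schwarz inequality. ∎

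### 6.2. Flows of moderate strain

**Theorem 6.3 (uniform bound).** *Assume (A1)–(A3). There is an absolute constant $C_*$ such that, with $T_*=C_*\gamma^{(d+2)/4}T_0$, the condition $\lambda T_*<1/400$ implies $\bar T\le T_*$.*

*Proof.* **Step 1.** We show that $\lambda T\le1/400$ implies $T\le T_*$. Let $x_0$ be a maximum point of $|v|$. Put $\epsilon=1/(400T)$, $\ell^2=\nu/\epsilon$ and

$$\phi(x)=\int_{\mathbb R}e^{-\epsilon|t|}\,\Theta(x,t)\,dt,\qquad\Theta(x,t)=\big(1+|x-x(t)|^2/\ell^2\big)^{-2}.$$

We have $|\nabla\Theta|\le2\Theta/\ell$ and $|\Delta\Theta|\le12\Theta/\ell^2$. By (A2),

$$|\partial_t\Theta+\boldsymbol\beta(x)\cdot\nabla\Theta|=|(\boldsymbol\beta(x)-\boldsymbol\beta(x(t)))\cdot\nabla\Theta|\le4\lambda\Theta.$$

Integration by parts in $t$ gives $|\mathbf b\cdot\nabla\phi|\le5\epsilon\phi$. Also $\nu|\Delta\phi|\le12\epsilon\phi$ and $\nu|\nabla\phi|^2\le4\epsilon\phi^2$. Thus Lemma 6.1 applies.

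Since $d\le3$, we have $\int\phi\le CT(\nu T)^{d/2}$. Integrating Lemma 6.2 over $0<t<T/(8\gamma)$, we obtain

$$c\,\delta^2T^2\nu^{d/2}(T/\gamma)^{1+d/2}\le\int\phi W\le C\delta^2T_0^2\,T(\nu T)^{d/2}.$$

This gives $T\le T_*$ for a suitable $C_*\ge2$.

**Step 2.** We remove the assumption on $\lambda T$ by continuation. For $\theta\in[0,1]$, consider the control problem with field $\theta\mathbf b$, source $-u_0$ and target $z_\Omega$. It satisfies (A3) with the same $\delta$ and $M$. Denote its state and adjoint state by $(z_\theta,p_\theta)$, and its number (2.2) by $T(\theta)$. Then $T(1)=\bar T$.

The pair $(z_{\theta'},p_{\theta'})$ has residuals of order $|\theta-\theta'|$ in $L^2(\Omega)$ for the problem with parameter $\theta$. For fixed $\nu$, (2.3) and (2.4) give $S^2\le C|\theta-\theta'|(S+|\theta-\theta'|)$. By (2.3) again, the two pairs differ by $O(|\theta-\theta'|)$ in $L^\infty(\Omega)$.

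Hence $\theta\lambda T(\theta)$ is continuous, and it vanishes at $\theta=0$. It cannot take the value $1/400$, since Step 1 would then give $\theta\lambda T(\theta)\le\lambda T_*<1/400$. Therefore Step 1 applies at $\theta=1$. ∎

For example, if $f=0$, $y_\Omega$ is bounded and $u_b=-u_a=\delta$, then $\gamma=2$ and $T_0^2=\|y_\Omega\|_\infty^2/\delta^2+\vartheta$. The theorem then covers any given flow, including a chaotic one, once $\delta$ is large and $\vartheta$ is small enough.

### 6.3. Planar flows

In the plane, the stream function provides weights that are constant along streamlines. This removes the smallness condition.

**Theorem 6.4 (planar flows).** *Assume (A1) and (A3), with $d=2$ and $\nu\le1$. Let $\mathbf b=(\partial_2\psi,-\partial_1\psi)$, where $\psi\in C^\infty(\mathbb R^2)$ has bounded second derivatives and only nondegenerate critical points in $\bar\Omega$. Put $\Lambda=\log(3/\nu)$ if $\psi$ has a saddle in $\bar\Omega$, and $\Lambda=1$ otherwise. Then*

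$$\bar T\le C\Lambda,$$

*where $C$ depends only on $\psi$, $\Omega$, $\gamma$ and $T_0$.*

*Proof.* All constants may depend on these four quantities. If $\nu$ is bounded below, the bounds for $L^{-1}$ and $(L^*)^{-1}$ in Section 2 give the claim. We may thus assume that $\nu$ is small and $T/\Lambda$ is large.

**Step 1.** We find a point $x_0$ for Lemma 6.2 away from the saddles. The barrier below reflects the logarithmic exit time from a saddle [12].

About each saddle fix a small disc, the discs being disjoint, with smooth Morse coordinates in which $\psi=\text{const}+w_1w_2$. Then $\mathbf b\cdot\nabla w_1=jw_1$ and $\mathbf b\cdot\nabla w_2=-jw_2$, where $j\ne0$ is the Jacobian of the coordinates. One of the two coordinates, $w$, therefore satisfies $\boldsymbol\beta\cdot\nabla w=|j|w$. Let

$$g=C_0-\log(w^2+k\nu),\qquad\sigma=\frac{w^2}{w^2+k\nu},\qquad k=\frac{3\max|\nabla w|^2}{\min|j|},$$

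with $C_0$ chosen so that $0\le g\le C\Lambda$ on the disc. A direct computation gives

$$-\nu\Delta g-\boldsymbol\beta\cdot\nabla g=2|j|\sigma+\frac{2|\nabla w|^2}k(1-\sigma)(1-2\sigma)+\frac{2\nu w\Delta w}{w^2+k\nu}.$$

Here $(1-\sigma)(1-2\sigma)\ge1-3\sigma$, and the last term is $O(\sqrt\nu)$. The right side is thus at least a positive constant.

By comparison and (6.2), the maximum of $|v|$ over the discs exceeds its maximum over the rest of $\bar\Omega$ by at most $C\Lambda\|v\|_\infty/T$. Hence some $x_0\in\Omega$ outside the discs satisfies $|v(x_0)|\ge\frac34\|v\|_\infty$.

**Step 2.** We bound the integral of $W$ over a tube from below. Put $b_0=|\mathbf b(x_0)|$. Fix $t_1>0$, depending only on the Lipschitz constant of $\mathbf b$, such that $\lambda t_1\le1$ and $|\mathbf b(x(t))-\mathbf b(x_0)|\le b_0/2$ for $0\le t\le t_1$. Let

$$\Sigma=\Omega\cap\bigcup_{0<t\le t_1}B_t.$$

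On this time interval, $|x(t)-x(t')|\ge b_0|t-t'|/2$. A given point therefore belongs to $B_t$ for a set of times of measure at most $C\sqrt\nu/(\sqrt\nu+b_0)$. Integrating Lemma 6.2 over $(0,t_1)$ gives

$$\int_\Sigma W\ge c\,\delta^2T^2\sqrt\nu\,(\sqrt\nu+b_0). \tag{6.3}$$

**Step 3.** For every $\ell\ge\sqrt\nu$ we construct a positive weight with

$$\begin{gathered}\mathbf b\cdot\nabla\phi=0,\qquad\ell|\nabla\phi|+\ell^2|\Delta\phi|\le C\phi,\\ \phi\ge c\ \text{ on }\Sigma,\qquad\int\phi\le C\ell(\ell+\Lambda b_0).\end{gathered} \tag{6.4}$$

If $\ell$ exceeds a fixed small constant, take $\phi=1$. Otherwise let $H(s)=(1+s^2)^{-2}$. About each extremum of $\psi$ in $\bar\Omega$, fix Morse coordinates $\mathbf w$ with $|\psi-\text{const}|=|\mathbf w|^2$ for $|\mathbf w|<4r$. There are two cases.

Suppose first that $x_0$ lies in none of the sets $\{|\mathbf w|<r\}$. Then $b_0\ge c$, and we take

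$$\phi=H\big((\psi-\psi(x_0))/\ell\big).$$

By the Morse lemma, $\{x\in\Omega:|\psi(x)-\psi(x_0)|<s\}$ has area at most $Cs\log(2+1/s)$. The logarithm is absent if there is no saddle. Summing over dyadic multiples of $\ell$ gives $\int\phi\le C\ell\Lambda$.

Suppose next that $|\mathbf w(x_0)|<r$. Let $\varrho=(\ell^2+|\mathbf w|^2)^{1/2}$ and

$$\phi=\ell^2+\chi_0(|\mathbf w|)\,H\big((\varrho-\varrho(x_0))/\ell\big),$$

where the smooth cutoff $\chi_0$ equals $1$ on $[0,2r]$ and $0$ beyond $3r$. We have $|\nabla\varrho|+\ell|\Delta\varrho|\le C$. Where $\chi_0$ varies, the factor $H$ is $O(\ell^4)$, so the terms with derivatives of $\chi_0$ are controlled by the summand $\ell^2$. Polar coordinates give

$$\int\phi\le C\ell(\ell+|\mathbf w(x_0)|)\le C\ell(\ell+b_0).$$

In both cases $\phi$ is constant along streamlines. The argument of $H$ vanishes on the curve $x(t)$, and $\Sigma$ lies within distance $C\sqrt\nu$ of that curve. Hence $\phi\ge c$ on $\Sigma$, and (6.4) holds.

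**Step 4.** Take $\ell=K\sqrt{\nu T}$, with the constant $K$ so large that Lemma 6.1 applies. By (6.3) and (6.4),

$$T^2\sqrt\nu\,(\sqrt\nu+b_0)\le C\big(\nu T+\sqrt{\nu T}\,\Lambda b_0\big).$$

Thus $T^2\le C(T+\Lambda T^{1/2})$, which implies $T\le C\Lambda$. ∎

### 6.4. The robust estimate

**Corollary 6.5 (robustness).** *Assume either the hypotheses of Theorem 6.3, including $\lambda T_*<1/400$, with $\Lambda=1$, or those of Theorem 6.4. Then, for every mesh and every discrete triple,*

$$E\le C\Lambda^{10}(1+\|p_h\|_\infty)\,\Upsilon,\qquad\Upsilon\le C_{\mathscr T}\big((1+\vartheta^{-1})E+\operatorname{osc}\big).$$

*The constant $C$ depends only on $u_a,u_b,\delta,M,\vartheta$ and, in the second case, on $\psi$ and $\Omega$. It is independent of $\nu$, of $\kappa\ge0$ and of the mesh.*

*Proof.* Take $T=T_*$ or $T=C\Lambda$ in Theorem 5.1. By (4.1), $C_1$ and $C_2$ are then at most $C\Lambda^5$. The second inequality is Theorem 5.3. ∎

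**Remark 6.6 (scope).** Theorem 6.4 allows inflow, outflow and characteristic boundaries. It excludes no-slip walls, which consist of degenerate stagnation points. Outside the two classes above, Theorems 5.1–5.3 remain valid, but we do not claim that $\bar T$ is bounded uniformly in $\nu$.

## 7. Examples

**Example 1 (recirculation).** Let $\Omega=(-1,1)^2$, $\kappa=0$, $f=0$, $u_a<0<u_b$ and $y_\Omega\in L^\infty(\Omega)$. Then (A3) holds with $u_0=0$. The stream function

$$\psi=-(1-x_1^2)(1-x_2^2),$$

cut off away from $\bar\Omega$, gives the wind of the double-glazing problem [4]. Since $L\psi=-\nu\Delta\psi$, the norm of $L^{-1}$ on $L^2(\Omega)$ is at least $c/\nu$. Nevertheless Corollary 6.5 applies with $\Lambda=\log(3/\nu)$, because the centre and the four corners are nondegenerate critical points.

For the vortex $\psi=x_1^2+2x_2^2$, smooth functions of $\psi$ with compact support in $\Omega$ give the same lower bound for $L^{-1}$. Here Corollary 6.5 holds with $\Lambda=1$.

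**Example 2 (the margin is needed).** Let $\Omega=(0,1)^2$, $\psi=\sin\pi x_1\sin\pi x_2$, $\kappa=0$, $f=y_\Omega=0$, $u_a=0$ and $u_b=1$. The exact solution is zero. All hypotheses of Theorem 6.4 hold with $u_0=0$ and $M=0$, except that $\delta=0$.

With $\epsilon=2\pi^2\nu$ we have $L\psi=L^*\psi=\epsilon\psi$. The triple $(\epsilon\psi,\psi,0)$ therefore has

$$R_{st}=-\epsilon^2\psi,\qquad R_{ad}=0,\qquad\eta_{ct}=0.$$

For this triple, $\|e_y\|\ge\epsilon^{-1}\rho$ and $\|e_p\|\ge\epsilon^{-2}\rho$, although its adjoint component is bounded by $1$. Its nodal interpolants on sufficiently fine quasi-uniform meshes satisfy the same inequalities up to a factor $2$. Thus the estimator is not robust without the margin $\delta>0$ in (A3).
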